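\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\bd}{\bar d}

\title{On the lower tails of the Randi\'{c} index and its variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Randi\'{c} index far below $n/2$ is taken as a sign that a network on $n$ nodes is not an Erd\H{o}s-R\'{e}nyi graph. We ask how unlikely such a value is. When $np\to\infty$ and $r\in(0,1)$ is fixed, we show that the index of $\cG(n,p)$ is at most $rn/2$ with probability $(1-p)^{(1-r^2+o(1))n^2/2}$. When also $p\to0$, we find the lower tail rate of the general Randi\'{c} index in closed form for every real exponent. It has a phase transition for every negative exponent other than $-1/2$. In the same regime we determine the lower tail rates of the Randi\'{c} index and the harmonic index for deviations that are $o(n)$ and of order at least $1/p$. The two indices have the same limit, but they become small in different ways. Beyond an explicit threshold, a small Randi\'{c} index is caused by almost isolated nodes, while a small harmonic index is caused by nodes with about $0.22$ times the average degree. Finally, we give a finite-sample test based on the Randi\'{c} index and apply it to real networks.
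\end{abstract}

\section{Introduction}

Networks are often compared with a model through a summary statistic. One computes the statistic of the observed network and checks whether it is close to the value that the model predicts. A limit theorem supplies the predicted value. To interpret a large discrepancy, one also needs to know how often the model produces it by chance, and what the network looks like when this happens.

The Randi\'{c} index was introduced in \cite{R75} to describe the branching of molecules, and it is now a common statistic of general networks. On $n$ nodes it is at most $n/2$, with equality for regular graphs of positive degree. Its distance from $n/2$ is, up to normalization, the heterogeneity index of \cite{E10}. The general Randi\'{c} index \cite{BE98} and the harmonic index are two of its best known variants.

The typical behavior of these indices in random graphs is well understood. Following the simulations in \cite{MMRS20}, Yuan \cite{Y23} derived their limits in an inhomogeneous Erd\H{o}s-R\'{e}nyi graph. In the homogeneous case, both the Randi\'{c} index and the harmonic index are asymptotic to $n/2$. Further laws of large numbers are given in \cite{ESS24}, and central limit theorems in \cite{Y24}. It is observed in \cite{Y23} that some real networks have indices much smaller than $n/2$, which casts doubt on the Erd\H{o}s-R\'{e}nyi model for them. Such values lie far outside the range of a central limit theorem. To our knowledge, their probability has not been studied.

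Work on lower tails in random graphs has concentrated on subgraph counts. There the rate is given by a variational problem \cite{CV11,KS23}, which is hard to solve in general \cite{Z17}. For Sidorenko graphs it is optimal to lower the edge probability uniformly \cite{CD20}; see \cite{C26} for recent work on a phase transition. The Randi\'{c} index is neither a polynomial nor a monotone function of the edges, and a uniform change of the edge probability does not change its limit. Hence a different mechanism is needed to make it small. Closest in spirit is \cite{MP19}, where methods of statistical physics reveal a condensation transition for the number of degrees in a fixed interval, at bounded mean degree.

In this paper, we derive lower tail rates of the indices in the Erd\H{o}s-R\'{e}nyi graph $\cG(n,p_n)$ with $np_n\to\infty$. To lower the Randi\'{c} index by a constant factor, nothing is cheaper at the exponential scale than isolating nodes. When $p_n\to0$, we solve the same problem for the general Randi\'{c} index with any exponent. In that regime we also treat smaller deviations of the Randi\'{c} index and the harmonic index, and we describe the degrees of the graph conditioned on them.

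The main results are stated in Section \ref{main}. Section \ref{data} gives a finite-sample test and applies it to real networks. Section \ref{proof} contains the proofs.

\medskip

Notations: Limits are taken as $n\to\infty$, logarithms are natural, $0\log0=0$ and $1/\infty=0$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $X_n=o_P(a_n)$ if $X_n/a_n\to0$ in probability. Let $a_+=\max\{a,0\}$, $[n]=\{1,\dots,n\}$, and
\[
\ell(x)=x\log x-x+1,\qquad x\geq0.
\]

\section{Lower tails of the Randi\'{c} index and its variants}\label{main}

Consider a simple graph on $[n]$, $n\geq2$, with adjacency matrix $A$, degrees $d_1,\dots,d_n$, $m$ edges and average degree $\bd=2m/n$. The general Randi\'{c} index and the harmonic index are the following sums over its edge set $\mathcal{E}$:
\[
\cR_\alpha=\sum_{\{i,j\}\in\mathcal{E}}(d_id_j)^{\alpha},\qquad
\cH=\sum_{\{i,j\}\in\mathcal{E}}\frac{2}{d_i+d_j}.
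\]
The Randi\'{c} index is $\cR=\cR_{-1/2}$. In $\cG(n,p_n)$, edges appear independently with probability $p=p_n\in(0,1)$. We put
\[
N=\binom n2,\qquad \nu=Np,\qquad D=(n-1)p.
\]
Thus $\nu$ is the expected number of edges and $D$ is the expected degree.

\begin{Theorem}\label{thm1}
Suppose $np_n\to\infty$. For every fixed $r\in(0,1)$,
\begin{equation}\label{eq:macro}
\PP\left(\cR\leq \frac{rn}{2}\right)=(1-p_n)^{(1-r^2+o(1))N}.
\end{equation}
Moreover, for all $n$, all $p\in(0,1)$ and all $k\in[n]$,
\begin{equation}\label{eq:finite}
(1-p)^{N-\binom k2}\leq\PP\left(\cR\leq \frac k2\right)\leq n^n(1-p)^{N-k^2/2}.
\end{equation}
\end{Theorem}

The left side of (\ref{eq:finite}) is the probability that $n-k$ given nodes are isolated. Bollob\'{a}s and Erd\H{o}s \cite{BE98} showed that a graph with $\cR\leq k/2$ has at most $\binom k2$ edges. The case $p=1/2$ of (\ref{eq:finite}) is a counting analogue of their theorem: there are $2^{k^2/2+O(n\log n)}$ such graphs on $[n]$.

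Next we let the exponent vary. When $np_n\to\infty$, we have $\EE\cR_\alpha\sim\nu D^{2\alpha}$.

\begin{Theorem}\label{thm2}
Suppose $p_n\to0$ and $np_n\to\infty$. For fixed $\alpha\in\mathbb{R}$ and $x\in(0,1)$,
\[
\log\PP\left(\cR_\alpha\leq x\,\nu D^{2\alpha}\right)=-(\Phi_\alpha(x)+o(1))\,\nu,
\]
where $\Phi_\alpha$ is as follows. Write $\lambda_x=x^{1/(1+2\alpha)}$ for $\alpha\neq-1/2$.
\begin{itemize}
\item[(a)] If $\alpha\geq0$, then $\Phi_\alpha(x)=\ell(\lambda_x)$.
\item[(b)] If $-1<\alpha<0$, let $\lambda_*=e^{2+1/\alpha}$ and $x_c=e^{(1+2\alpha)^2/\alpha}$. Then
\[
\Phi_\alpha(x)=\begin{cases}
\ell(\lambda_x), & x>x_c,\\
1-(1-\ell(\lambda_*))\,(x/x_c)^{1/(1+\alpha)}, & x\leq x_c.
\end{cases}
\]
\item[(c)] If $\alpha\leq-1$, then $\Phi_\alpha(x)=\min\{\ell(\lambda_x),1\}$.
\end{itemize}
\end{Theorem}

The rate $\ell(\lambda_x)$ is the cost of replacing $p$ by $\lambda_xp$ everywhere. Part (a) is what one expects from subgraph counts, since for an integer $\alpha\geq0$ the number $2\cR_\alpha$ counts homomorphisms of a tree. New behavior appears for $\alpha<0$. In part (b), the optimal edge probability stops changing when it reaches $\lambda_*p$, and any further decrease of the index is obtained by isolating nodes. For example,
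\[
\Phi_{-1/4}(x)=\ell(x^2)\quad (x>e^{-1}),\qquad
\Phi_{-1/4}(x)=1-3e^{-2}(ex)^{4/3}\quad (x\leq e^{-1}).
\]
In part (c), the optimal strategy jumps to the empty graph at $x=e^{1+2\alpha}$. Thus $\Phi_\alpha$ has a point of non-analyticity in $(0,1)$ for every negative $\alpha\neq-1/2$. For the Randi\'{c} index, $x_c=1$ and $\Phi_{-1/2}(x)=1-x^2$.

We now turn to smaller deviations, and compare the Randi\'{c} index with the harmonic index. Let $\cI$ be $\cR$ or $\cH$. We attach to $\cI$ the function $g$ in Table \ref{tab1} and the constants
\[
b=\lim_{x\to1}\frac{g(x)}{(x-1)^2},\qquad
\kappa=\min_{x\geq0,\ x\neq1}\frac{\ell(x)}{g(x)},\qquad
s_c=\frac{b}{1-2b\kappa}.
\]
The minimum is attained at a unique point $\tau$, and $2b\kappa<1$ (Lemma \ref{lem:const}).

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\cI$ & $g(x)$ & $b$ & $\kappa$ & $\tau$ & $s_c$\\ \hline
$\cR$ & $(1-\sqrt x)^2$ & $1/4$ & $1$ & $0$ & $1/2$\\ \hline
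$\cH$ & $(1-x)^2/(1+x)$ & $1/2$ & $\approx0.896$ & $\approx0.22$ & $\approx4.81$\\ \hline
\end{tabular}
\caption{The constants of the two indices.}\label{tab1}
\end{table}

\begin{Theorem}\label{thm3}
Suppose $p_n\to0$ and $np_n\to\infty$. Let $s_n\to s\in(b,\infty]$ with $s_n=o(np_n)$, and let $E_n=\{n-2\cI\geq s_n/p_n\}$. Then $\log\PP(E_n)\sim-nJ(s_n)$, where
\[
J(y)=\begin{cases}
\frac12\left(\frac yb-1-\log\frac yb\right), & b\leq y\leq s_c,\\[3pt]
\kappa y+\frac12\log(1-2b\kappa), & y\geq s_c.
\end{cases}
\]
\end{Theorem}

The proof also shows that $p_n(n-2\cI)\to b$ in probability, so the range $s>b$ starts at the typical value. The next result explains the two branches of $J$.

\begin{Theorem}\label{thm4}
Under the assumptions of Theorem \ref{thm3}, fix $\epsilon\in(0,1/4)$. Conditionally on $E_n$, the following hold.
\begin{itemize}
\item[(a)] The number of nodes with $|d_i/\bd-\tau|\leq\epsilon$ is
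\[
\frac{s_n}{p_n}\left[\frac{(1-s_c/s)_+}{g(\tau)}+o_P(1)\right].
\]
Only $o_P(s_n/p_n)$ nodes have $d_i/\bd$ farther than $\epsilon$ from both $\tau$ and $1$.
\item[(b)] If $s<\infty$, then
\[
\frac1{n\bd}\sum_{i:\ |d_i/\bd-1|\leq\epsilon}(d_i-\bd)^2=\frac{\min\{s,s_c\}}{b}+o_P(1).
\]
\end{itemize}
\end{Theorem}

Below $s_c$, the index is small because the variance of the ordinary degrees is inflated. The inflation factor saturates at $s_c/b$, which is $2$ for the Randi\'{c} index and about $9.6$ for the harmonic index. The rest of the deviation is carried by a vanishing fraction of the nodes, as in the condensation of particle systems \cite{EH05}. These nodes have degree $o(np_n)$ for the Randi\'{c} index, and about $0.22\,np_n$ for the harmonic index. In particular, if $p_n\to0$, $t_np_n\to\infty$ and $t_n=o(n)$, then
\[
\log\PP\left(\cR\leq\frac{n-t_n}{2}\right)\sim-t_nnp_n,\qquad
\log\PP\left(\cH\leq\frac{n-t_n}{2}\right)\sim-(0.896\ldots)\,t_nnp_n.
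\]
We do not determine the rate of the harmonic index when $t_n$ is of order $n$. The case of bounded $np_n$ and the case of inhomogeneous graphs are also left open.

\section{Real data application}\label{data}

The method behind Theorem \ref{thm2} gives a test of the Erd\H{o}s-R\'{e}nyi model that needs neither the value of $p$ nor a condition on sparsity. For a graph with $m\geq1$ edges, let
\[
V=2m\log\frac{n}{2\cR}.
\]

\begin{Proposition}\label{prop}
For all $n\geq2$, $p\in(0,1)$, $1\leq m\leq N$ and $t>n-1$,
\begin{equation}\label{eq:test}
\PP\left(V\geq t\mid \cG(n,p)\text{ has }m\text{ edges}\right)\leq e^{-t}\left(\frac{et}{n-1}\right)^{n-1}.
\end{equation}
\end{Proposition}

We apply (\ref{eq:test}) to the seven networks in Table 1 of \cite{Y23}, treating them as simple graphs and taking the tabulated $n$, density and $\cR$ as given. To allow for rounding, we subtract $0.0005$ from the density. This gives a lower bound on $V$, and hence an upper bound on the $p$-value.

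\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
network & $n$ & density & $\cR$ & $V$ at least & $p$-value at most\\ \hline
enron & 184 & 0.130 & 80.876 & 561 & $10^{-75}$\\ \hline
USairports & 755 & 0.016 & 262.836 & 3194 & $10^{-586}$\\ \hline
yeast & 2617 & 0.003 & 1076.274 & 3343 & $10^{-37}$\\ \hline
\end{tabular}
\caption{Networks for which the Erd\H{o}s-R\'{e}nyi model is rejected.}\label{tab2}
\end{table}

Table \ref{tab2} confirms the informal conclusion of \cite{Y23} for `enron' and `USairports'. The network `yeast' was left undecided there, because it is too sparse for the limit theorem. The test does not reject the model for the other four networks. It is conservative, so this is not evidence in favor of the model.

\section{Proof of main results}\label{proof}

The strategy has three parts: (a) bound the index by a function of the degree sequence; (b) bound the tail of that function, by counting or by comparison with a multinomial vector; (c) match the bound by a change of measure. Throughout, $\sum_{i,j}$ runs over ordered pairs, and terms with a factor $A_{ij}=0$ are omitted.

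For a graph with $m\geq1$, put $x_i=d_i/\bd$ and
\[
K=\exp\left(-\sum_i\frac{d_i}{2m}\log\frac{d_i}{2m}\right)\leq n,\qquad
S_u=\bd\sum_iu(x_i),
\]
where $u$ is a function on $[0,\infty)$. Since $\sum_{\{i,j\}\in\mathcal{E}}\log(d_id_j)=\sum_id_i\log d_i=2m\log(2m/K)$, the inequality of arithmetic and geometric means (cf.\ \cite{EW15}) gives
\begin{equation}\label{eq:amgm}
\cR_\alpha\geq m\left(\frac{2m}{K}\right)^{2\alpha},\qquad\text{and in particular}\qquad 2\cR\geq K.
\end{equation}
Note also that $S_\ell=2m\log(n/K)$. We use the Chernoff bound in the following form. If $X$ is binomial or Poisson with mean $\mu>0$, then
\begin{equation}\label{eq:chernoff}
\PP\left(\mu\,\ell(X/\mu)\geq y\right)\leq2e^{-y},\qquad y\geq0.
\end{equation}

Let $\EE_m$ denote expectation given that there are $m\geq1$ edges.

\begin{Lemma}\label{lem:convex}
Let $(M_1,\dots,M_n)$ be multinomial with $2m$ trials and equal cell probabilities. For every convex function $F$ on $[0,\infty)^n$,
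\[
\EE_mF(d_1,\dots,d_n)\leq\EE F(M_1,\dots,M_n).
\]
Consequently,
\begin{equation}\label{eq:agrawal}
\EE_me^{\theta S_\ell}\leq(1-\theta)^{-(n-1)},\qquad0\leq\theta<1.
\end{equation}
\end{Lemma}

\begin{proof}
We use Hoeffding's comparison \cite{H63} of sampling with and without replacement, and recall a coupling proof (cf.\ \cite{LP14}) that applies to vectors. Draw $k$ times with replacement from a finite set of at least $k$ vectors. Complete the distinct vectors drawn, uniformly at random, to a set $U$ of size $k$. Then $U$ is a uniform $k$-subset. Given $U$, each of its elements was drawn once on average, by symmetry. By Jensen's inequality, a convex function of the sum over $U$ has expectation at most that of the same function of the sum of the draws.

Let $e_1,\dots,e_n$ be the standard basis. Apply the comparison to the $N$ vectors $e_i+e_j$ with $k=m$. This replaces the graph by $m$ independent uniform edges. Then apply it to each of these edges in turn, with the vectors $e_1,\dots,e_n$ and $k=2$. This proves the first claim.

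Agrawal \cite[Theorem I.3]{A20} proved that the relative entropy $L$ of the empirical distribution of $k$ independent samples with respect to their common law on $n$ points satisfies $\EE e^{\theta kL}\leq(1-\theta)^{-(n-1)}$ for $0\leq\theta<1$. For fixed $m$, the function $e^{\theta S_\ell}$ is convex in the degrees, and $S_\ell$ evaluated at $(M_1,\dots,M_n)$ equals $2mL$. This gives (\ref{eq:agrawal}).
\end{proof}

\noindent
{\bf Proof of Proposition \ref{prop}:} By (\ref{eq:amgm}), $V\leq S_\ell$. Apply Markov's inequality and (\ref{eq:agrawal}) with $\theta=1-(n-1)/t$. \qed

\medskip

We prove Theorem \ref{thm2} first, because it contains the sparse case of Theorem \ref{thm1}.

\medskip

\noindent
{\bf Proof of Theorem \ref{thm2}:} (I) We show that
\begin{equation}\label{eq:var}
1-\Phi_\alpha(x)=\sup\left\{a(1-\ell(\lambda))_+:\ 0<a\leq1,\ \lambda>0,\ a^{1+\alpha}\lambda^{1+2\alpha}\leq x\right\}.
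\end{equation}
If $\alpha\leq-1$, replacing $a$ by $1$ preserves the constraint. The constraint then reads $\lambda\geq\lambda_x$, where $\lambda_x>1$. This gives (c).

Let $\alpha>-1$ and $\gamma=-\alpha/(1+\alpha)$. For given $\lambda$, the best $a$ is $\min\{1,(x\lambda^{-1-2\alpha})^{1/(1+\alpha)}\}$. The set $\{\lambda:\lambda^{1+2\alpha}\leq x\}$ is empty if $\alpha=-1/2$. Otherwise it is an interval with endpoint $\lambda_x$ that does not contain $1$, and on it the objective $(1-\ell(\lambda))_+$ is largest at $\lambda_x$. Hence it suffices to maximize over the interval $\{\lambda:\lambda^{1+2\alpha}\geq x\}$, where the objective is
\[
x^{1/(1+\alpha)}\lambda^{\gamma}(1-\log\lambda)_+.
\]
If $\alpha\geq0$, this function is nonincreasing and the interval is $[\lambda_x,\infty)$, which gives (a). If $-1<\alpha<0$, the function is unimodal with its peak at $e^{1-1/\gamma}=\lambda_*<e$. The peak lies in the interval exactly when $x\leq\lambda_*^{1+2\alpha}=x_c$. Otherwise the maximum is at $\lambda_x$, which lies between $1$ and $\lambda_*$. This gives (b). Note that $\Phi_\alpha$ is continuous in all cases.

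(II) For the upper bound, let $W=\nu\ell(m/\nu)+S_\ell$, with $S_\ell=0$ if $m=0$. For $m\geq1$, put $a=(K/n)^2$ and $\lambda=m/(a\nu)$. Then $2m/K=\lambda\sqrt aD$ and $S_\ell=-m\log a$. By (\ref{eq:amgm}) and direct calculation,
\[
\cR_\alpha\geq\nu D^{2\alpha}a^{1+\alpha}\lambda^{1+2\alpha},\qquad
W=\nu\left[1-a(1-\ell(\lambda))\right].
\]
So $\cR_\alpha\leq x\nu D^{2\alpha}$ implies $W\geq\nu\Phi_\alpha(x)$, by (\ref{eq:var}). This also holds for $m=0$, where $W=\nu$. Fix $\theta\in(0,1)$. By (\ref{eq:chernoff}), $\EE e^{\theta\nu\ell(m/\nu)}\leq2/(1-\theta)$. Together with (\ref{eq:agrawal}), this yields
\[
\PP\left(\cR_\alpha\leq x\nu D^{2\alpha}\right)\leq e^{-\theta\nu\Phi_\alpha(x)}\,\EE e^{\theta W}\leq2(1-\theta)^{-n}e^{-\theta\nu\Phi_\alpha(x)}.
\]
Since $n=o(\nu)$, the upper bound follows by letting $\theta\uparrow1$.

(III) For the lower bound, the empty graph gives probability at least $e^{-(1+o(1))\nu}$. Next fix $a\in(0,1]$ and $\lambda>0$ with $a^{1+\alpha}\lambda^{1+2\alpha}<x$. Let $k=\lfloor\sqrt a\,n\rfloor$, and let $\QQ$ be the law of $\cG(k,\lambda p)$ together with $n-k$ isolated nodes. If $X$ is binomial with parameters $k-2$ and $\lambda p$, then $\EE(1+X)^\alpha\sim(\EE X)^\alpha$ by (\ref{eq:chernoff}). Hence
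\[
\EE_\QQ\cR_\alpha=\binom k2\lambda p\left[\EE(1+X)^\alpha\right]^2\sim\nu D^{2\alpha}a^{1+\alpha}\lambda^{1+2\alpha}.
\]
By Markov's inequality, $\QQ(\cR_\alpha\leq x\nu D^{2\alpha})$ is bounded away from zero. Under $\QQ$ we have $m=(a\lambda+o_P(1))\nu$, and so
\begin{align*}
\log\frac{d\QQ}{d\PP}&=m\log\lambda+\left[\binom k2-m\right]\log(1-\lambda p)-(N-m)\log(1-p)\\
&=\nu\left[1-a(1-\ell(\lambda))+o_P(1)\right].
\end{align*}
Therefore $\log\PP(\cR_\alpha\leq x\nu D^{2\alpha})\geq-\nu[1-a(1-\ell(\lambda))+o(1)]$. Now use (\ref{eq:var}) at a point $x'<x$, and let $x'\uparrow x$. \qed

\medskip

\noindent
{\bf Proof of Theorem \ref{thm1}:} Since $(d_id_j)^{-1/2}\leq(d_i^{-1}+d_j^{-1})/2$, the index $\cR$ is at most half the number of non-isolated nodes. This gives the lower bound in (\ref{eq:finite}).

For the upper bound, fix the degree sequence of some graph with $m\geq1$ and $\cR\leq k/2$. By (\ref{eq:amgm}), it has $K\leq k$. Let $\mathcal{F}$ be the set of all graphs with this degree sequence, and let $w_{ij}$ be the fraction of them that contain $\{i,j\}$, with $w_{ii}=0$. Let $h(w)=-w\log w-(1-w)\log(1-w)$. Subadditivity of entropy gives the standard bound (cf.\ \cite{BH13})
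\[
\log|\mathcal{F}|\leq\frac12\sum_{i,j}h(w_{ij}).
\]
Expanding $\log(1-w)$, we find $h(w)=w\,\zeta(\log w)$ for $0<w\leq1$, where
\[
\zeta(y)=1-y-\sum_{j\geq1}\frac{e^{jy}}{j(j+1)}.
\]
The function $\zeta$ is concave and decreasing on $(-\infty,0]$. The numbers $\pi_{ij}=w_{ij}/(2m)$ form a probability distribution on $[n]^2$, and both its marginals are $(d_i/(2m))_{i\in[n]}$. So its entropy is at most $2\log K$, and
\[
0\geq\sum_{i,j}\pi_{ij}\log w_{ij}\geq\log q,\qquad\text{where } q=\frac{2m}{K^2}.
\]
In particular $q\leq1$. By Jensen's inequality,
\[
\log|\mathcal{F}|\leq m\sum_{i,j:\,w_{ij}>0}\pi_{ij}\zeta(\log w_{ij})\leq m\,\zeta(\log q)=\frac{K^2}{2}h(q).
\]
Since $h(q)+q\log\frac{p}{1-p}\leq-\log(1-p)$, it follows that
\[
\PP(\mathcal{F})=|\mathcal{F}|\left(\frac p{1-p}\right)^m(1-p)^N\leq(1-p)^{N-K^2/2}\leq(1-p)^{N-k^2/2}.
\]
The last bound also holds for the empty graph. There are at most $n^n$ degree sequences, so (\ref{eq:finite}) follows.

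To prove (\ref{eq:macro}), we may pass to a subsequence on which $p_n$ tends to zero or is bounded away from zero. In the first case apply Theorem \ref{thm2} with $\alpha=-1/2$, noting that $\nu/D=n/2$. In the second case apply (\ref{eq:finite}) with $k=\lfloor rn\rfloor$ and $k=\lceil rn\rceil$. \qed

\medskip

The proofs of Theorems \ref{thm3} and \ref{thm4} need four more lemmas.

\begin{Lemma}\label{lem:const}
For both indices, $g''>0$ on $(0,\infty)$, and $0<2b\kappa<1$. The ratio $\ell/g$ has a unique minimizer $\tau$, and its infimum outside any neighborhood of $\tau$ exceeds $\kappa$.
\end{Lemma}

\begin{proof}
We have $g''(x)=x^{-3/2}/2$ for $\cR$ and $g''(x)=8/(1+x)^3$ for $\cH$. The ratio $\ell/g$ extends to a positive continuous function on $[0,\infty)$. It equals $1$ at $0$, equals $1/(2b)$ at $1$, and tends to infinity with $x$. For $\cR$, the claims follow from $\ell(x)-g(x)=2\sqrt x\,\ell(\sqrt x)$.

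For $\cH$, the ratio is less than $0.9$ at $x=1/4$. So $\kappa<1$, and neither $0$ nor $1$ is a minimizer. Each minimizer is a double zero of $\ell-\kappa g$, and so is $1$. If there were two minimizers, Rolle's theorem would give four positive zeros of
\[
(\ell-\kappa g)''(x)=\frac{(1+x)^3-8\kappa x}{x(1+x)^3}.
\]
This is impossible, because the numerator is strictly convex on $(0,\infty)$.
\end{proof}

From now on the assumptions of Theorem \ref{thm3} are in force. Put $T=ns_n$, so that $n/4\leq T=o(nD)$ for large $n$. Call a sequence of events \emph{negligible} if its probability is eventually less than $e^{-CT}$ for every constant $C$. Let
\[
\Omega_n=\left\{|\bd/D-1|\leq(s_n/D)^{1/3}\right\}.
\]
Since $\bd/D=m/\nu$, the complement of $\Omega_n$ is negligible by (\ref{eq:chernoff}).

\begin{Lemma}\label{lem:onebody}
Let $u$ be continuous and convex on $[0,\infty)$, with $0\leq u\leq\ell$ and $u(x)/(x-1)^2\to\beta<1/2$ as $x\to1$. For every $c>0$,
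\[
\limsup\frac1T\log\PP\left(\Omega_n\cap\{S_u\geq cT\}\right)\leq-c-\frac{\log(1-2\beta)}{2s}.
\]
\end{Lemma}

\begin{proof}
Fix $\theta\in(0,1)$ and a value of $m$ allowed by $\Omega_n$. Let $X$ be Poisson with mean $\bd$. The multinomial vector in Lemma \ref{lem:convex} has the law of $n$ independent copies of $X$ conditioned to have sum $2m$. The conditioning event has probability at least $1/(e\sqrt{2m})$. Hence
\[
\EE_me^{\theta S_u}\leq e\sqrt{2m}\left[\EE e^{\theta\bd u(X/\bd)}\right]^n.
\]
As $\bd\to\infty$, the variable $\bd u(X/\bd)$ converges in law to $\beta\xi^2$, with $\xi$ standard normal. By (\ref{eq:chernoff}) and $u\leq\ell$, the variables $e^{\theta\bd u(X/\bd)}$ are uniformly integrable. So their mean tends to $(1-2\theta\beta)^{-1/2}$, uniformly over the allowed $m$. Apply Markov's inequality, use $n/T\to1/s$, and let $\theta\uparrow1$.
\end{proof}

\begin{Lemma}\label{lem:quad}
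Fix $M\geq1$ and $\epsilon>0$. The following event is negligible: $\Omega_n$ holds, and there is $y\in[-M,M]^n$ with $\sum_i(\bd+d_i)y_i^2\leq MT$ and $y^\top Ay\leq-\epsilon T$.
\end{Lemma}

\begin{proof}
On $\Omega_n$ we have $D/2\leq\bd\leq2D$ for large $n$. Let $\eta=\epsilon/(12\sqrt M)$. Round each $y_i$ toward zero to a multiple $y_i'$ of $\eta/\sqrt D$. By the Cauchy-Schwarz inequality,
\[
|y^\top Ay-y'^\top Ay'|\leq\Big(\sum_id_i(y_i-y_i')^2\Big)^{1/2}\Big(\sum_id_i(y_i+y_i')^2\Big)^{1/2}\leq2\eta\sqrt{2nMT}\leq\frac{\epsilon T}2.
\]
The vector $y'$ lies in the deterministic set
\[
\mathcal{Y}=\left\{z\in[-M,M]^n\cap(\eta/\sqrt D)\mathbb{Z}^n:\ D\|z\|_2^2\leq2MT\right\},
\]
whose size is at most $e^{2MT/\eta^2}(\sum_{k\in\mathbb{Z}}e^{-k^2})^n=e^{O(T)}$.

Fix $t>0$ and $z\in\mathcal{Y}$. Note that $-2\sum_{i<j}z_iz_j\leq\|z\|_2^2$. With a constant $C$ depending only on $t$ and $M$,
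\[
\log\EE e^{-tz^\top Az}\leq p\sum_{i<j}\left(e^{-2tz_iz_j}-1\right)\leq tp\|z\|_2^2+Cp\|z\|_2^4=O\left(\frac Tn+\frac{T^2}{nD}\right)=o(T).
\]
Thus $\PP(z^\top Az\leq-\epsilon T/2)\leq e^{-t\epsilon T/2+o(T)}$, uniformly in $z\in\mathcal{Y}$. Since $t$ is arbitrary and $\mathcal{Y}$ does not depend on $t$, a union bound completes the proof.
\end{proof}

The next lemma shows that the arrangement of the edges, as opposed to the degree sequence, cannot be responsible for a small index.

\begin{Lemma}\label{lem:reduce}
For every $\epsilon\in(0,1)$, the event $E_n\cap\Omega_n\cap\{S_g\leq(1-\epsilon)T\}$ is negligible.
\end{Lemma}

\begin{proof}
Let $f(x,y)=(xy)^{-1/2}$ for $\cR$ and $f(x,y)=2/(x+y)$ for $\cH$. In both cases $g(x)=1+x-2xf(x,1)$ for $x>0$, and $g(0)=1$. Put
\[
\psi(x,y)=f(x,y)-f(x,1)-f(1,y)+1,\qquad\Psi=\sum_{i,j}A_{ij}\psi(x_i,x_j).
\]
From $2\bd\,\cI=\sum_{i,j}A_{ij}f(x_i,x_j)$ and $\sum_jA_{ij}=\bd x_i$, we get the identity
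\[
\bd\,(n-2\cI)=S_g-\Psi.
\]
On $E_n\cap\Omega_n$, the left side is at least $(1-o(1))T$. So for large $n$, the event in the lemma implies
\begin{equation}\label{eq:bad}
S_g\leq T,\qquad\Psi\leq-\epsilon T/2.
\end{equation}

Consider $\cH$ first, and let $z_i=(1-x_i)/(1+x_i)\in(-1,1]$. Then $\sum_i(\bd+d_i)z_i^2=S_g$. For an edge $\{i,j\}$ we have $f(x_i,1)=1+z_i$ and $f(x_i,x_j)=(1+z_i)(1+z_j)/(1-z_iz_j)$. Therefore
\[
\psi(x_i,x_j)=z_iz_j+(1+z_i)(1+z_j)\frac{z_iz_j}{1-z_iz_j}\geq z_iz_j+\tilde z_i\tilde z_j,\qquad\tilde z_i=z_i(1+z_i).
\]
By (\ref{eq:bad}), one of $z^\top Az$ and $\tilde z^\top A\tilde z$ is at most $-\epsilon T/4$. Since $|\tilde z_i|\leq2|z_i|$, Lemma \ref{lem:quad} applies with $M=4$.

For $\cR$, let $w_i=x_i^{-1/2}-1$ if $d_i\geq1$, and $w_i=0$ otherwise. Then $\Psi=w^\top Aw$ and $\sum_id_iw_i^2\leq S_g$. Let $B=8/\epsilon$ and $y_i=\min\{w_i,B\}$. Since every $w_i\geq-1$, we have $w_iw_j\geq y_iy_j-(w_i-B)_+-(w_j-B)_+$. By (\ref{eq:bad}),
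\[
y^\top Ay\leq\Psi+\frac2B\sum_id_iw_i^2\leq-\frac{\epsilon T}4.
\]
Treating $x_i\geq1/4$ and $x_i<1/4$ separately gives $y_i^2\leq4B^2g(x_i)$. Hence $\sum_i(\bd+d_i)y_i^2\leq5B^2T$, and Lemma \ref{lem:quad} applies with $M=5B^2$.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{thm3}:} Define
\[
\Lambda(\theta)=-\frac12\log(1-2b\theta),\qquad
\theta_s=\min\left\{\kappa,\frac{1-b/s}{2b}\right\},\qquad
\rho=\min\left\{1,\frac{s_c}s\right\}.
\]
Direct calculation gives
\begin{equation}\label{eq:js}
j_s:=\lim\frac{J(s_n)}{s_n}=\theta_s-\frac{\Lambda(\theta_s)}s>0,\qquad\frac{\Lambda'(\theta_s)}s=\rho.
\end{equation}
We must show that $T^{-1}\log\PP(E_n)\to-j_s$.

(I) The upper bound follows from Lemma \ref{lem:reduce} and from Lemma \ref{lem:onebody} with $u=\theta_sg$ and $c=\theta_s(1-\epsilon)$, by letting $\epsilon\downarrow0$.

(II) For the lower bound, we construct a law $\QQ$ with $\QQ(E_n)\to1$. Fix $\epsilon>0$ and let
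\[
k=\left\lceil\frac{(1-\rho+\epsilon)s_n}{g(\tau)p}\right\rceil.
\]
Then $k\to\infty$ and $k=o(n)$. If $s<\infty$, let $v=\min\{s,s_c\}/b-1>0$. Let $Z_{k+1},\dots,Z_n$ be independent copies of a fixed bounded variable with mean $0$, variance $v$ and differential entropy at least $\frac12\log(2\pi ev)-\epsilon$. A rescaled truncated normal variable has these properties. If $s=\infty$, let $v=0$ and $Z_i=0$. Put
\[
a_i=\tau\quad(i\leq k),\qquad a_i=1+Z_i/\sqrt D\quad(i>k).
\]
Given $Z=(Z_i)$, let $\QQ_Z$ be the law under which the edges $\{i,j\}$ appear independently with probabilities $pa_ia_j$. Let $\QQ=\EE\QQ_Z$.

We use the following identity, which is well known for the Randi\'{c} index \cite{CGHP03}. If $n_0$ is the number of isolated nodes, then
\begin{equation}\label{eq:edge}
n-2\cI=n_0+\sum_{\{i,j\}\in\mathcal{E}}\phi(d_i,d_j),\qquad\phi(x,y)=\frac1x+\frac1y-2f(x,y).
\end{equation}
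Here $\phi(x,y)$ is $(x^{-1/2}-y^{-1/2})^2$ for $\cR$ and $(x-y)^2/(xy(x+y))$ for $\cH$. So $\phi$ is nonnegative and homogeneous of degree $-1$. Moreover, $x\phi(x,1)=g(x)$, and $\phi(x,y)=(b+o(1))(x-y)^2$ as $x,y\to1$.

If $\tau=0$, then $n_0\geq k$. If $\tau>0$, there are $(1+o_P(1))k\tau D$ edges $\{i,j\}$ with $i\leq k<j$. Given that one such edge is present, $(d_i,d_j)/D\to(\tau,1)$ in probability. By Markov's inequality, all but $o_P(kD)$ of these edges satisfy $D\phi(d_i,d_j)\geq\phi(\tau,1)-o(1)$. In both cases, the nodes in $[k]$ and their edges contribute to (\ref{eq:edge}) at least
\begin{equation}\label{eq:cond}
(g(\tau)-o_P(1))k=(1-\rho+\epsilon-o_P(1))s_n/p.
\end{equation}
If $s=\infty$, then $\rho=0$, and this already shows $\QQ(E_n)\to1$.

Suppose $s<\infty$, so that $kp=O(1)$. For $i>k$, let $Y_i=(d_i-D)/\sqrt D$. From $\EE(d_i\mid Z)=pa_i\sum_{j\neq i}a_j$ and $p\to0$, we get
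\begin{equation}\label{eq:moments}
\EE(Y_i\mid Z)-Z_i\to0\ \text{ in }L^2,\qquad\mathrm{Var}(Y_i\mid Z)\to1\ \text{ uniformly in }Z.
\end{equation}
Condition on the presence of one given edge, or of two given disjoint edges, outside $[k]$. This multiplies the density of $Z$ by $1+o(1)$, uniformly. Given $Z$, the degrees of the endpoints become independent once the edges among them are removed, and the removal changes each degree by at most $3$. By the central limit theorem, the variables $Y_i$ of the endpoints converge jointly to independent copies of $Y$, where $Y$ is the sum of a copy of $Z_i$ and an independent standard normal variable.

For fixed $B>0$, let
\[
U=\sum_{k<i<j}A_{ij}\min\{D^2\phi(d_i,d_j),B\},\qquad c_B=\EE\min\{b(Y-Y')^2,B\},
\]
where $Y'$ is an independent copy of $Y$. Then $\EE U\sim\nu c_B$ and $\EE U^2\sim\nu^2c_B^2$, because pairs of edges that share a node contribute only $O(nD^2)=o(\nu^2)$. Hence $U/\nu\to c_B$ in probability. Now $c_B\to2b(1+v)$ as $B\to\infty$, and $\nu/D^2\sim1/(2p)$. So the edges outside $[k]$ contribute to (\ref{eq:edge}) at least
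\[
\frac{b(1+v)-o_P(1)}p=(\rho-o_P(1))\frac{s_n}p.
\]
Together with (\ref{eq:cond}), this gives $\QQ(E_n)\to1$. (With $k=0$ and $Z=0$, the same argument gives $p(n-2\cI)\geq b-o_P(1)$ under $\PP$. By (I), it follows that $p(n-2\cI)\to b$ in probability.)

(III) It remains to bound the relative entropy $\KL(\QQ\|\PP)$. We use standard properties of entropy and of the mutual information $\MI$ \cite{CT06}. First,
\[
\KL(\QQ\|\PP)=\EE\,\KL(\QQ_Z\|\PP)-\MI(Z;A).
\]
The relative entropy of Bernoulli$(pt)$ with respect to Bernoulli$(p)$ is $(1+O(p))p\,\ell(t)$, uniformly for $t\in[0,2]$. A pair outside $[k]$ has $\EE\ell(a_ia_j)=(v+o(1))/D$. A pair with exactly one node in $[k]$ has $\ell(a_ia_j)=\ell(\tau)+o(1)$. The pairs inside $[k]$ contribute $O(k^2p)=o(T)$ in total. Since $\ell(\tau)=\kappa g(\tau)$,
\[
\EE\,\KL(\QQ_Z\|\PP)=\frac{nv}2+\kappa(1-\rho+\epsilon)T+o(T).
\]
Suppose $v>0$, and write $\mathsf{h}$ for differential entropy. By (\ref{eq:moments}), $\EE(Z_i-\frac v{1+v}Y_i)^2\to\frac v{1+v}$. The $Z_i$ are independent, and the normal law maximizes $\mathsf{h}$ for a given second moment. Hence
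\[
\MI(Z;A)\geq\sum_{i>k}\MI(Z_i;Y_i)\geq\sum_{i>k}\left[\mathsf{h}(Z_i)-\mathsf{h}\Big(Z_i-\frac v{1+v}Y_i\Big)\right]\geq\frac n2\log(1+v)-\epsilon n-o(n).
\]
The resulting bound on $\MI(Z;A)$ is trivial if $v=0$. In both cases, using $n\leq4T$ and $\kappa\leq1$,
\[
\KL(\QQ\|\PP)\leq\frac n2\left[v-\log(1+v)\right]+\kappa(1-\rho)T+5\epsilon T+o(T)=(j_s+5\epsilon+o(1))T.
\]
Finally, the data processing inequality gives
\[
\log\PP(E_n)\geq-\frac{\KL(\QQ\|\PP)+\log2}{\QQ(E_n)}.
\]
Letting $\epsilon\downarrow0$ completes the proof. \qed

\medskip

\noindent
{\bf Proof of Theorem \ref{thm4}:} By Theorem \ref{thm3}, an event of probability at most $e^{-cT+o(T)}$ with $c>j_s$ has vanishing conditional probability given $E_n$. In particular, we may work on $\Omega_n$. Consider the random measure
\[
\Gamma_n=\frac{\bd}T\sum_ig(x_i)\,\delta_{x_i}
\]
on $[0,\infty)$, where $\delta_x$ is the unit mass at $x$. Its total mass is $S_g/T$. Given $E_n$, this tends to $1$ in probability, by Lemma \ref{lem:reduce} and by Lemma \ref{lem:onebody} with $u=\theta_sg$ and any $c>\theta_s$.

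Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero near $\tau$, constant near $0$ and constant for large $x$. We claim that, given $E_n$,
\begin{equation}\label{eq:chi}
\int\chi\,d\Gamma_n\to\rho\chi(1)\quad\text{in probability}.
\end{equation}
Let $u=(\theta_s+t\chi)g$, where $t\neq0$ may have either sign. The derivative $\chi'$ is supported on a compact subset of $(0,\infty)$, on which $g''$ is bounded away from zero. So $u$ is convex for small $|t|$. By Lemma \ref{lem:const}, for small $|t|$ we also have $0\leq u\leq\ell$ and $\beta=b(\theta_s+t\chi(1))<1/2$.

Fix $\eta>0$. Suppose that $S_g/T\geq1-t^2$, and that $\int\chi\,d\Gamma_n-\rho\chi(1)$ has the sign of $t$ and absolute value at least $\eta$. Then
\[
S_u/T\geq\theta_s(1-t^2)+t\rho\chi(1)+|t|\eta.
\]
By Lemma \ref{lem:onebody} and (\ref{eq:js}), this has probability at most $e^{-cT+o(T)}$, where
\[
c=\theta_s(1-t^2)+t\rho\chi(1)+|t|\eta-\frac{\Lambda(\theta_s+t\chi(1))}s=j_s+|t|\eta+O(t^2).
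\]
For small $|t|$ we have $c>j_s$, which proves (\ref{eq:chi}).

First take $\chi$ equal to $0$ near $\tau$ and near $1$, and equal to $1$ outside small neighborhoods of these points. This shows that the mass of $\Gamma_n$ outside such neighborhoods vanishes. Then take $\chi$ equal to $1$ near $1$ and to $0$ near $\tau$. We conclude that, given $E_n$,
\[
\Gamma_n\to\rho\,\delta_1+(1-\rho)\,\delta_\tau\quad\text{weakly in probability}.
\]
The function $1/g$ is bounded and continuous away from $1$, and $T/\bd\sim s_n/p$ on $\Omega_n$. Integrating $1/g$ against $\Gamma_n$ over the two sets in (a) gives (a). The function $(x-1)^2/g(x)$ extends continuously to $x=1$ with value $1/b$. Integrating it over $[1-\epsilon,1+\epsilon]$ gives (b), because $T/n\to s$ and $\rho s=\min\{s,s_c\}$. \qed

\begin{thebibliography}{99}

\bibitem{A20}
Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \textit{IEEE Transactions on Information Theory}, 66, 6297--6302.

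\bibitem{BH13}
Barvinok, A. and Hartigan, J. A. (2013). The number of graphs and a random graph with a given degree sequence. \textit{Random Structures \& Algorithms}, 42, 301--348.

\bibitem{BE98}
Bollob\'{a}s, B. and Erd\H{o}s, P. (1998). Graphs of extremal weights. \textit{Ars Combinatoria}, 50, 225--233.

\bibitem{CGHP03}
Caporossi, G., Gutman, I., Hansen, P. and Pavlovi\'{c}, L. (2003). Graphs with maximum connectivity index. \textit{Computational Biology and Chemistry}, 27, 85--90.

\bibitem{CV11}
Chatterjee, S. and Varadhan, S. R. S. (2011). The large deviation principle for the Erd\H{o}s-R\'{e}nyi random graph. \textit{European Journal of Combinatorics}, 32, 1000--1017.

\bibitem{C26}
Chin, B. (2026). A first order phase transition for lower tails in sparse random graphs. arXiv:2610.27457.

\bibitem{CD20}
Cook, N. A. and Dembo, A. (2020). Large deviations of subgraph counts for sparse Erd\H{o}s-R\'{e}nyi graphs. \textit{Advances in Mathematics}, 373, 107289.

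\bibitem{CT06}
Cover, T. M. and Thomas, J. A. (2006). \textit{Elements of Information Theory}, 2nd ed. Wiley.

\bibitem{EW15}
Elphick, C. and Wocjan, P. (2015). Bounds and power means for the general Randi\'{c} index. arXiv:1508.07950.

\bibitem{ESS24}
Eslava, L., Sigarreta, S. and Siri-J\'{e}gousse, A. (2024). Limit theorems for Randi\'{c} index for Erd\H{o}s-R\'{e}nyi graphs. arXiv:2405.11097.

\bibitem{E10}
Estrada, E. (2010). Quantifying network heterogeneity. \textit{Physical Review E}, 82, 066102.

\bibitem{EH05}
Evans, M. R. and Hanney, T. (2005). Nonequilibrium statistical mechanics of the zero-range process and related models. \textit{Journal of Physics A}, 38, R195.

\bibitem{H63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58, 13--30.

\bibitem{KS23}
Kozma, G. and Samotij, W. (2023). Lower tails via relative entropy. \textit{Annals of Probability}, 51, 665--698.

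\bibitem{LP14}
Luh, K. and Pippenger, N. (2014). Large-deviation bounds for sampling without replacement. \textit{American Mathematical Monthly}, 121, 449--454.

\bibitem{MMRS20}
Mart\'{\i}nez-Mart\'{\i}nez, C. T., M\'{e}ndez-Berm\'{u}dez, J. A., Rodr\'{\i}guez, J. M. and Sigarreta, J. M. (2020). Computational and analytical studies of the Randi\'{c} index in Erd\H{o}s-R\'{e}nyi models. \textit{Applied Mathematics and Computation}, 377, 125137.

\bibitem{MP19}
Metz, F. L. and P\'{e}rez Castillo, I. (2019). Condensation of degrees emerging through a first-order phase transition in classical random graphs. arXiv:1904.09457.

\bibitem{R75}
Randi\'{c}, M. (1975). Characterization of molecular branching. \textit{Journal of the American Chemical Society}, 97, 6609--6615.

\bibitem{Y23}
Yuan, M. (2023). On the Randi\'{c} index and its variants of network data. \textit{TEST}; arXiv:2308.16830.

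\bibitem{Y24}
Yuan, M. (2024). Asymptotic distribution of degree-based topological indices. \textit{MATCH Commun. Math. Comput. Chem.}, 91, 135--196.

\bibitem{Z17}
Zhao, Y. (2017). On the lower tail variational problem for random graphs. \textit{Combinatorics, Probability and Computing}, 26, 301--320.

\end{thebibliography}
\end{document}
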